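# Trading Query Samples for Training Tasks in Support/Query Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner is trained on $T$ tasks, each with $m$ support and $n$ query samples. The generalization bound of Shu, Meng and Xu (2023) suggests that queries can make up for a shortage of tasks, but it contains a term that neither $n$ nor $T$ reduces. We determine how far this exchange can go once that term is removed. Let $D$ be the complexity of the meta-learner class on fully revealed tasks, so that $O(D/\varepsilon^2)$ such tasks give excess risk $\varepsilon$. With $N=m+n$ samples per task, the worst-case number of tasks is, up to a constant factor,

$$\frac{D}{\varepsilon^2}\,\exp\Big\{\Theta\Big(\frac{m^2}{N}+\sqrt{\frac{N_\varepsilon}{N}}\Big)\Big\},\qquad N_\varepsilon=m^2\min\{m,\ln(1/\varepsilon)\}.$$

For the risk on the training tasks, this number is multiplied by $\min\{1,N_\varepsilon/N\}$. The upper bounds hold for every class, without Lipschitz or task diversity assumptions. The lower bounds hold for every meta-training algorithm. We also construct a binary classification problem for which a constant number of tasks suffices with $Cm^2$ queries, while with $cm^2$ queries every learning procedure needs at least $2^m$ tasks.

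## 1. Introduction

Conventional learning theory counts one resource, the training sample. Meta learning has two: the number of training tasks and the amount of data within each task. Enlarging a task is usually much cheaper than collecting a new one, so it matters how far data can stand in for tasks.

Support/query training makes this question precise. The number $m$ of support samples is fixed by the application and is part of the definition of the risk. The number $n$ of query samples serves only to evaluate candidate meta-learners, and can be increased without changing the objective.

### 1.1 Background

Shu, Meng and Xu (2023) model a meta-learner as a function that predicts hyper-parameters from a task. It is chosen from a class $\mathcal H$, and the resulting task-specific learners lie in a class $\mathcal F$. When support and query samples have the same distribution, their Theorem 2 bounds the excess risk on the training tasks by

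$$\tilde O\Big(\sqrt{C(\mathcal H)/(nT)}+\sqrt{C(\mathcal F)/m}\Big).\tag{1}$$

Here $C(\cdot)$ is a complexity measure, and the first term hides a Lipschitz constant of the learner with respect to the meta-learner. Their Theorem 3 carries (1) over to new tasks under a task diversity assumption. From the first term they conclude that additional queries help when tasks are scarce.

The second term of (1) remains even with unlimited training data, and it is large in the few-shot regime. We ask what the best bound without such a term is, and how many queries are worth collecting.

### 1.2 Our Contributions

We measure $\mathcal H$ by its Rademacher complexity $D(\mathcal H)$ on fully revealed tasks, which corresponds to $n=\infty$. Put $N=m+n$ and

$$N_\varepsilon=m^2\min\{m,\ln(1/\varepsilon)\},\qquad \Lambda_\varepsilon(N)=\frac{m^2}{N}+\sqrt{\frac{N_\varepsilon}{N}}.\tag{2}$$

(1) For every class, we bound the excess risk of the meta-learner trained on all support/query splits. The bounds involve no complexity of $\mathcal F$, no Lipschitz constant and no task diversity.

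(2) We prove matching lower bounds for all $m$, $n$ and $\varepsilon\le 1/16$. Together the bounds give Table 1. The threshold $N_\varepsilon$ moves from $m^2$ at constant accuracy to $m^3$ at high accuracy.

| Risk measured on | $N\le N_\varepsilon$ | $N\ge N_\varepsilon$ |
|---|---|---|
| the training tasks | $e^{\Theta(\Lambda_\varepsilon(N))}$ | $N_\varepsilon/N$ |
| new tasks | $e^{\Theta(\Lambda_\varepsilon(N))}$ | $1$ |

*Table 1: Worst-case number of tasks for excess risk $\varepsilon$, in units of $D(\mathcal H)/\varepsilon^2$ and up to universal constant factors.*

(3) We give a classification problem on which the number of tasks needed by any procedure falls from exponential in $m$ to constant as $n$ passes through order $m^2$. On the same problem, training on one fixed split can fail however many queries are available.

Section 2 sets up the framework and Section 3 states the general bounds. Section 4 discusses related work, and Section 5 gives the classification example. The appendices contain the proofs.

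## 2. The Support/Query Framework

We write $[k]=\{1,\dots,k\}$, $(k)_j=k(k-1)\cdots(k-j+1)$ and $r=m+1$. Throughout, $m,n\ge1$.

**Meta-learner.** Let $\mathcal Z=\mathcal X\times\mathcal Y$. A learning method $\mathcal{LM}(\cdot\,;\psi)$ maps a support set in $\mathcal Z^m$ to a predictor and depends on a hyper-parameter $\psi\in\Psi$. A meta-learner is a map $h:\mathcal Z^m\to\Psi$. For a loss $\ell$ with values in $[0,1]$, its loss on an episode is

$$\ell_h(z_1,\dots,z_r)=\ell\big(\mathcal{LM}(z_{1:m};h(z_{1:m}))(x_r),\,y_r\big).$$

A *problem* consists of $\mathcal Z$, $\ell$, $\mathcal{LM}$ and a class $\mathcal H$ of meta-learners. We assume that $\mathcal H$ is countable and that empirical minimizers exist.

**Training task set.** A task is a distribution $\mu$ on $\mathcal Z$, used for both support and query samples. From each task $\mu_1,\dots,\mu_T$ we observe $N$ independent samples $z_{t,1},\dots,z_{t,N}$.

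**Performance measure.** Let $R_\mu(h)=\mathbb E_{\mu^r}\ell_h$ and

$$R_{train}(h)=\frac1T\sum_{t=1}^TR_{\mu_t}(h),\qquad R_\eta(h)=\mathbb E_{\mu\sim\eta}R_\mu(h).$$

For $R_{train}$ the tasks are fixed. For $R_\eta$ they are drawn independently from an environment $\eta$. A *meta-training algorithm* maps the data, possibly at random, to a meta-learner $\tilde h$, which need not belong to $\mathcal H$. Its *excess training risk* and *excess transfer risk* are $\mathbb E R(\tilde h)-\inf_{h\in\mathcal H}R(h)$ for $R=R_{train}$ and $R=R_\eta$, respectively.

**Training objective.** Our upper bounds concern a minimizer $\hat h\in\mathcal H$ of the average loss over all splits,

$$\hat R(h)=\frac1T\sum_{t=1}^T\frac1{(N)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\ell_h(z_{t,i_1},\dots,z_{t,i_r}).\tag{3}$$

The *single-split* objective of Shu et al. keeps only the terms with $(i_1,\dots,i_m)=(1,\dots,m)$.

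## 3. Learning Theory

### 3.1 Preliminaries

With independent uniform signs $\xi_t$, define

$$\mathfrak R_T=\sup_{\mu_1,\dots,\mu_T}\mathbb E\sup_{h\in\mathcal H}\frac1T\sum_{t=1}^T\xi_tR_{\mu_t}(h),\qquad D(\mathcal H)=\sup_{T\ge1}T\,\mathfrak R_T^2 .$$

If the tasks were revealed exactly, empirical risk minimization would have excess transfer risk at most $2\mathfrak R_T\le2\sqrt{D(\mathcal H)/T}$. These quantities see only the risks $R_\mu(h)$, in which all sampling noise has been averaged out. Our first result shows that they control that noise as well.

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds for every problem and every $\delta\in(0,1/e]$.*

*(a) In every environment, the excess transfer risk of $\hat h$ is at most*
$$2e^{C_0\Lambda_\delta(N)}\,\mathfrak R_T+2\delta.$$

*(b) For all fixed tasks and every integer $N_0\in[r,N]$, the excess training risk of $\hat h$ is at most*
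$$2e^{C_0\Lambda_\delta(N_0)}\,\mathfrak R_{T\lfloor N/N_0\rfloor}+2\delta.$$

The empirical distribution of a subsample is itself a task, so $\mathfrak R_T$ applies to it. Its risk is biased, because an episode drawn from it may repeat a point. The proof cancels this bias with a signed combination of subsample sizes, and $e^{C_0\Lambda}$ bounds the total weight of the combination.

In the next two theorems, $C$ and $c$ are universal positive constants, $\varepsilon\in(0,1/16]$ and $\Lambda=\Lambda_\varepsilon(N)$.

### 3.2 Meta-Training Stage

**Theorem 2.** *(a) For every problem and all fixed tasks, the excess training risk of $\hat h$ is at most $\varepsilon$ if*
$$T\ge Ce^{C\Lambda}\min\{1,N_\varepsilon/N\}\,D(\mathcal H)/\varepsilon^2.$$

*(b) For all $m,n,\varepsilon$ and every sufficiently large $T$, there is a finite problem with*
$$T\ge ce^{c\Lambda}\min\{1,N_\varepsilon/N\}\,D(\mathcal H)/\varepsilon^2$$
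*on which every meta-training algorithm has excess training risk greater than $\varepsilon$ for some tasks $\mu_1,\dots,\mu_T$.*

For comparison with (1), suppose $N\ge2m^3$. Taking $N_0=2m^3$ and $\delta\to0$ in Theorem 1(b) bounds the excess training risk by

$$O\Big(\sqrt{m^3D(\mathcal H)/(nT)}\Big).\tag{4}$$

Thus decay in the total number of queries holds for every class, with no residual term. Theorem 2(b) with $\varepsilon\le e^{-m}$ shows that no algorithm can improve the factor $m^3$.

### 3.3 Meta-Test Stage

**Theorem 3.** *(a) For every problem and environment, the excess transfer risk of $\hat h$ is at most $\varepsilon$ if $T\ge Ce^{C\Lambda}D(\mathcal H)/\varepsilon^2$.*

*(b) For all $m,n,\varepsilon$ and every sufficiently large $T$, there is a finite problem with $T\ge ce^{c\Lambda}D(\mathcal H)/\varepsilon^2$ on which every meta-training algorithm has excess transfer risk greater than $\varepsilon$ in some environment.*

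When $n$ is comparable to $m$, the overhead relative to fully revealed tasks is therefore $e^{\Theta(m)}$ in the worst case. It becomes constant exactly when $N$ reaches order $N_\varepsilon$.

### 3.4 Remarks

**The choice of complexity.** The quantity $C(\mathcal H)$ in (1) is evaluated on samples and differs from $D(\mathcal H)$. Our lower bounds do not contradict (1). They limit every bound that is expressed through $D(\mathcal H)$ alone. By Jensen's inequality, $D(\mathcal H)$ is at most the analogous complexity $D_{ep}$ of the episode losses $\ell_h$. The classical blocking argument for U-statistics (Hoeffding, 1963; Clémençon et al., 2008) gives excess training risk $O(\sqrt{mD_{ep}/(NT)})$ for the same $\hat h$. This is better than (4) when the two complexities are close, but by Theorem 2(b) their ratio can be exponential in $m$.

**Arbitrary learnable classes.** At fixed accuracy, order $m^2$ queries suffice without reference to any complexity measure. Suppose an algorithm has excess transfer risk at most $\varepsilon$ in every environment when it is given $T$ tasks exactly. Give it the $T$ empirical distributions instead. They are independent draws from some environment $\eta'$. Since $r$ uniform indices in $[N]$ contain a repetition with probability at most $\binom r2/N$, we have $|R_{\eta'}(h)-R_\eta(h)|\le\binom r2/N$ for every $h$, as in Diaconis and Freedman (1980). The excess transfer risk is then at most $\varepsilon+mr/N$. Theorem 4 below shows that order $m^2$ is also necessary in this sense.

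## 4. Related Works

**Generalization in meta learning.** Baxter (2000) uses two capacities: one on tasks, which controls $T$, and one on samples, which controls $N$. Theorem 1 shows that for the $m$-shot risk a capacity of the first kind is enough. The bounds of Maurer et al. (2016), Tripuraneni et al. (2020) and Shu et al. (2023) use complexities on samples. Chen et al. (2020) obtain a rate $O(1/\sqrt T)$ for stable support/query algorithms, regardless of the sample size per task.

**Tasks versus samples.** The closest works are Aliakbarpour et al. (2024) and Alon et al. (2024). The former show that a $k$-dimensional linear representation for halfspaces can be learned from $k+2$ samples per task. Their upper bound on the number of tasks is exponential in $k$, and becomes polynomial for larger tasks. The latter characterize, for finite families in the realizable case, when a bounded number of samples per task suffices for empirical risk minimization. Both score a representation by its best task-specific predictor, so their risk has no number of shots. We are not aware of earlier matching bounds on the trade-off for the $m$-shot risk.

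**Extrapolation.** Cancelling a bias that is polynomial in the inverse sample size is the idea of the generalized jackknife (Schucany et al., 1971). The same structure underlies the small-range distributions of Zhandry (2012), where a cubic threshold also appears. Low et al. (2019) round well-spaced nodes to integers to make extrapolation stable, and Chen, Garza-Vargas and van Handel (2024) study interpolation at reciprocals of integers. Our Lemma 7 can be read as an approximate signed de Finetti representation. Exact ones are studied by Kerns and Székely (2006) and Janson (2018).

**Collision finding.** Our lower bounds combine standard additive secret sharing with a polynomial modelled on the quantum collision algorithm of Brassard et al. (1998); see also Bravyi et al. (2011). That algorithm stores a set of samples and amplifies the chance of hitting it. Our proofs use only the resulting trigonometric identity.

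## 5. Application: Few-shot Classification

### 5.1 Basic Setting

Let $\mathcal Y=\{-1,1\}$ and $\ell(\hat y,y)=(1-y\hat y)/2$ for $\hat y\in[-1,1]$. This is the error probability of a randomized label with mean $\hat y$. A *procedure* is any rule that predicts the query label from the meta-training data, the new support set and the query input. It need not use $\mathcal{LM}$ or $\mathcal H$.

### 5.2 Theoretical Analysis

**Theorem 4.** *For every $\varepsilon\in(0,1/16]$ there are $C_\varepsilon,c_\varepsilon>0$ such that, for every $m$, some finite binary classification problem has the following properties.*

*(a) If $n\ge C_\varepsilon m^2$ and $T\ge32/\varepsilon^2$, then $\hat h$ has excess transfer risk at most $\varepsilon$ in every environment.*

*(b) If $T\le(c_\varepsilon m^2/N)^{m+1}$, then every procedure has expected error at least $1/2-\varepsilon$ in some environment with $\min_{\mathcal H}R_\eta\le\varepsilon$.*

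*(c) If $T\le(c_\varepsilon m)^{m+1}$, then for every $n$ the conclusion of (b) holds for the single-split minimizer with lexicographic tie-breaking.*

For large $m$ and $N\le c_\varepsilon m^2/2$, even $2^m$ tasks leave every procedure near random guessing. A constant factor more queries than this reduces the requirement to a constant number of tasks. Part (c) shows that the single-split objective cannot replace (3) in Theorem 1.

## 6. Conclusion

We have determined the worst-case trade-off between queries and tasks, up to constant factors and constants in the exponent. Below the threshold $m^2\min\{m,\ln(1/\varepsilon)\}$, a shortage of queries can cost exponentially many tasks. Above it, further queries lower the worst-case requirement for the training risk, but not for the transfer risk.

The hard problems are artificial, and particular architectures may need far fewer queries. The lower bounds of Theorems 2 and 3 allow any hyper-parameter prediction function but keep the learning method fixed. Theorem 4 covers all procedures at fixed accuracy, and we leave open whether the whole of Table 1 extends to them.

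## Appendix A. Theoretical Tools

Fix $h$ and a sample $z_1,\dots,z_N$. Let $U$ be the average of $\ell_h$ over ordered $r$-tuples of distinct indices. For $I\subseteq[N]$, let $\nu_I$ be the empirical distribution of $(z_i)_{i\in I}$. Let $V_k$ be the average of $R_{\nu_I}(h)$ over all $I$ of size $k$.

### A.1 Subsample Risks Are Polynomial in $1/k$

**Lemma 5.** *There is a polynomial $p$ of degree at most $m$ with $p(0)=U$ and $p(1/k)=V_k$ for $k\in[N]$. Moreover, $|p^{(l)}(x)|\le r^{2l}e^{r^2x}$ for all $x\ge0$ and $l\ge0$.*

*Proof.* Choose $I$ uniformly among sets of size $k$, and draw $r$ indices from it with replacement. Their pattern of equalities is a partition $\sigma$ of $[r]$. A given partition with $b$ blocks has probability $(k)_b/k^r$. Conditionally on it, the $b$ distinct indices form a uniform ordered $b$-tuple of distinct elements of $[N]$. The conditional mean loss $c_\sigma\in[0,1]$ therefore does not depend on $k$. Hence $V_k=p(1/k)$ for

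$$p(x)=\sum_\sigma c_\sigma\,x^{r-|\sigma|}\prod_{i=1}^{|\sigma|-1}(1-ix).$$

The degree is at most $r-1=m$. At $x=0$ only the partition into singletons contributes, which gives $U$.

A partition with $r-i$ blocks is determined by a spanning forest with $i$ edges, so there are at most $\binom r2^i/i!$ of them. The coefficients of each product are bounded in absolute value by those of $\exp(\binom r2x)$. The coefficients of $p$ are thus bounded in absolute value by those of $e^{r^2x}$, which gives the derivative bound. ∎

### A.2 Stable Extrapolation from Integer Nodes

For distinct positive integers $k_0,\dots,k_q$, the polynomial of degree at most $q$ that interpolates $p$ at the points $1/k_i$ has value $\sum_i\lambda_ip(1/k_i)$ at zero, where

$$\lambda_i=\prod_{l\ne i}\frac{k_i}{k_i-k_l}.$$

**Lemma 6.** *Let $1\le q\le m$ and $\rho^2=20r^2q/n$. There are integers $N\ge k_0>\dots>k_q\ge1$ with*

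$$\frac1{k_q}\le\frac1n+\frac q{20r^2},\qquad\sum_i|\lambda_i|\le e^{r^2/n}\cosh(\pi\rho).$$

*Proof.* Put $v_i=n\rho^2/(\rho^2+i^2)$ and $k_i=\lceil v_i\rceil+q-i$. Then $k_0=n+q\le N$, and

$$\frac1{v_i}=\frac1n+\frac{i^2}{20r^2q}.$$

The first bound follows from $k_q\ge v_q$. For $i<l$ we have $k_i-k_l\ge v_i-v_l>0$, and also $k_i\le v_i+r$. Therefore

$$|\lambda_i|\le(1+r/v_i)^q\,w_i\le e^{r^2/n+i^2/(20r)}\,w_i,\qquad w_i=\prod_{l\ne i}\frac{v_i}{|v_i-v_l|}=\prod_{l\ne i}\frac{\rho^2+l^2}{|l^2-i^2|}.$$

Euler's product gives $w_0=\prod_{l=1}^q(1+\rho^2/l^2)\le\sinh(\pi\rho)/(\pi\rho)$. For $i\ge1$ we have $\prod_{l\ne i}|l^2-i^2|=(q-i)!(q+i)!/2$, so

$$w_i=w_0\,\frac{2\rho^2}{\rho^2+i^2}\prod_{l=1}^i\Big(1-\frac i{q+l}\Big)\le w_0\,\frac{2\rho^2}{\rho^2+i^2}\,e^{-i^2/(2q)}.$$

The last factor absorbs $e^{i^2/(20r)}$. The claim follows from the identity $1+\sum_{i\ge1}2\rho^2/(\rho^2+i^2)=\pi\rho\coth(\pi\rho)$. ∎

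**Lemma 7.** *For $\delta\in(0,1/e]$ there are sizes $k_i\in[N]$ and weights $\lambda_i$, depending only on $m,n,\delta$, such that for every sample and every $h$,*

$$\Big|U-\sum_i\lambda_iV_{k_i}\Big|\le\delta,\qquad\sum_i|\lambda_i|\le e^{C_0\Lambda_\delta(N)}.$$

*Proof.* If $n<m$, use the sizes $1,\dots,r$. Interpolation is then exact, and

$$\sum_i|\lambda_i|=\sum_{k=1}^r\frac{k^m}{(k-1)!(r-k)!}\le\frac{(2r)^m}{m!}\le e^{3m}.$$

This suffices because $\Lambda_\delta(N)\ge m/2$.

If $n\ge m$, apply Lemma 6 with $q=\min\{m,\lceil20r^2/n+\ln(1/\delta)\rceil\}$. When $q=m$, interpolation is exact. Otherwise $1/n\le q/(20r^2)$, so all nodes lie in $[0,q/(10r^2)]$. By Lemma 5 and the Lagrange remainder formula, the error is at most

$$e^{q/10}\frac{(q/10)^{q+1}}{(q+1)!}\le\Big(\frac{e^{1.1}}{10}\Big)^{q+1}\le e^{-q}\le\delta.$$

Let $L=\min\{m,\ln(1/\delta)\}\ge1$. Then $q\le20r^2/n+2L$, so $\rho\le20r^2/n+r\sqrt{40L/n}$. Since $r\le2m$ and $n\ge N/2$, we obtain $r^2/n+\pi\rho\le520\,\Lambda_\delta(N)$. We may take $C_0=520$. ∎

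## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Let $R$ be either $R_\eta$ or $R_{train}$. In both cases $\mathbb E\hat R(h)=R(h)$, so the excess risk of $\hat h$ is at most $\mathbb E\sup_h(R-\hat R)(h)$.

Let $\nu_{t,I}$ be the empirical distribution of the subsample $I$ of task $t$. Let $\bar V_k(h)$ be the average of $V_k$ over the $T$ samples. Lemma 7, applied to the samples and then in expectation, gives

$$R(h)-\hat R(h)\le2\delta+\sum_i\lambda_i\big(\mathbb E\bar V_{k_i}(h)-\bar V_{k_i}(h)\big).$$

For fixed $I$, the distributions $\nu_{1,I},\dots,\nu_{T,I}$ are independent random tasks. Symmetrization gives, for either sign,

$$\mathbb E\sup_h\ \pm\frac1T\sum_t\big(\mathbb ER_{\nu_{t,I}}(h)-R_{\nu_{t,I}}(h)\big)\le2\mathfrak R_T.$$

By convexity of the supremum, this bound survives averaging over $I$. Hence

$$\mathbb E\sup_h(R-\hat R)(h)\le2e^{C_0\Lambda_\delta(N)}\mathfrak R_T+2\delta,\tag{5}$$

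which proves (a).

For (b), take $b=\lfloor N/N_0\rfloor$ disjoint blocks of size $N_0$ from each sample. The blocks are independent samples from $Tb$ fixed tasks whose average risk is $R_{train}$. Thus (5) applies to their all-splits objective, with $N_0$ and $Tb$ in place of $N$ and $T$. Averaging that objective over all permutations of each sample gives $\hat R$. Convexity of the supremum completes the proof. ∎

### B.2 Proof of Theorems 2(a) and 3(a)

Take $\delta=\varepsilon/4$, so that $\Lambda_\delta\le2\Lambda_\varepsilon$. By Theorem 1 with $N_0=N$, both excess risks are at most $\varepsilon$ once $T\ge16e^{4C_0\Lambda}D(\mathcal H)/\varepsilon^2$. This proves Theorem 3(a), and Theorem 2(a) for $N<3N_\varepsilon$.

For $N\ge3N_\varepsilon$, take $N_0=\lceil2N_\varepsilon\rceil\in[r,N]$. Then $\Lambda_\varepsilon(N_0)\le2$ and $\lfloor N/N_0\rfloor\ge N/(6N_\varepsilon)$. By Theorem 1(b), it suffices that $T\ge96e^{8C_0}(N_\varepsilon/N)D(\mathcal H)/\varepsilon^2$. ∎

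## Appendix C. Proofs of the Lower Bounds

In the hard problems, each unknown bit can be recovered only from $j$ particular points of a single task. A sample of size $N$ then reveals at most $N^j$ bits. A factor that detects repeated points damps the prediction on concentrated tasks, and this keeps $D(\mathcal H)$ small.

### C.1 A Family of Problems

Fix $k\ge r$ and $1\le j\le r$. Call the elements of $[k]$ *names*, and let $\mathcal E$ be the set of ordered $j$-tuples of distinct names. Fix a map $\chi:\mathcal E\to[B]$, whose values we call *bins*. Fix also a *gate* $g:[k]^r\to[-1,1]$ that vanishes unless its first $j$ arguments are distinct.

An input is a pair $(u,\omega)\in[k]\times\{\pm1\}^{\mathcal E}$. Labels and loss are as in Section 5.1, and $\Psi=\{\pm1\}^B$. From now on we number the points of an episode with the **query first**, and write $\tau=(u_1,\dots,u_j)$. The learning method predicts

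$$\hat y=g(u_1,\dots,u_r)\,\psi(\chi(\tau))\prod_{i=1}^j\omega_i(\tau),$$

with $\hat y=0$ if $\tau\notin\mathcal E$. The class $\mathcal H$ consists of the constant maps $h_\theta\equiv\theta$ for $\theta\in\Psi$.

For an arbitrary task $\mu$ we have $R_\mu(h_\theta)=(1-\langle\theta,\Phi(\mu)\rangle)/2$, where

$$\Phi_b(\mu)=\mathbb E\Big[\mathbf 1\{\chi(\tau)=b\}\,g\,y_1\prod_{i\le j}\omega_i(\tau)\Big].$$

Maximizing over $\theta$ and applying Cauchy–Schwarz gives

$$\mathfrak R_T=\sup_{\mu_1,\dots,\mu_T}\frac1{2T}\,\mathbb E\Big\|\sum_t\xi_t\Phi(\mu_t)\Big\|_1,\qquad D(\mathcal H)\le\frac B4\sup_\mu\|\Phi(\mu)\|_2^2.\tag{6}$$

**Hard environments.** Draw $\theta$ uniformly from $\Psi$. To generate a task, draw independent uniform labels $y^u$ for $u\in[k]$. Then draw vectors $\omega^u\in\{\pm1\}^{\mathcal E}$ uniformly subject to

$$\prod_{i=1}^j\omega^{\tau_i}(\tau)=\theta(\chi(\tau))\,y^{\tau_1}\qquad\text{for all }\tau\in\mathcal E.\tag{7}$$

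The task is the uniform distribution on the $k$ points $((u,\omega^u),y^u)$. Call its law $\eta_\theta$. On such a task, the hyper-parameter $\psi$ gives

$$y_1\hat y=g\cdot\psi(\chi(\tau))\,\theta(\chi(\tau)).\tag{8}$$

The sampled names are independent of $\theta$, the labels $y^u$ and the vectors $\omega^u$, so we may condition on them.

**Lemma 8.** *Generate several tasks independently from $\eta_\theta$, and observe the points of task $t$ whose names lie in a fixed set $O_t$. Call a bin exposed if it equals $\chi(\tau)$ for a tuple $\tau$ contained in a single $O_t$. If $b$ is not exposed, then $\theta(b)$ is uniform given the observations.*

*Proof.* The joint law of $\theta$ and all labels and vectors is uniform on the solutions of (7). Flip $\theta(b)$. For each task $t$ and each $\tau\in\chi^{-1}(b)$, also flip $\omega^u(\tau)$, where $u$ is the first name of $\tau$ outside $O_t$. This is an involution of the solution set that leaves the observations unchanged. ∎

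### C.2 The Gate

**Lemma 9.** *Let $s\ge j$, $w\ge1$ and $d\ge0$ be integers with $s+j(d+1)w\le r$, and let $0<a\le4^{-dj}$. Let $\chi$ be a bijection. There is a gate that equals $a$ on distinct names and for which*

$$D(\mathcal H)\le\frac{a^2}4\Big(\frac kM\Big)^j,\qquad M=\frac{(2d+1)^2ws}{e}.$$

*Proof.* Let $\Delta$ be the event that $u_1,\dots,u_s$ are distinct, and let $S=\{u_1,\dots,u_s\}$. From the remaining positions form $j$ disjoint rounds, each consisting of $d+1$ disjoint groups of $w$ positions. A group *hits* if one of its names lies in $S$.

A round has value $0$ if its last group hits. Otherwise, if exactly $i$ of its first $d$ groups hit, it has value

$$\gamma_i=\frac{(-1)^i\binom{2d+1}{2i+1}}{(2d+1)\binom di}.$$

Let $g$ be $a\mathbf 1_\Delta$ times the product of the $j$ round values. Since $\gamma_0=1$ and $|\gamma_i|\le4^d$, we have $|g|\le1$, and $g=a$ on distinct names.

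Let $\mu$ be any task and let $\nu$ be the distribution of its names. Condition on $u_1,\dots,u_s$. The groups hit independently, each with probability $\sin^2\varphi=1-(1-\nu(S))^w$ for some $\varphi\in(0,\pi/2]$. By de Moivre's formula, each round has mean

$$G=\cos^2\varphi\sum_{i=0}^d\binom di\gamma_i\sin^{2i}\varphi\,\cos^{2(d-i)}\varphi=\cos^2\varphi\,\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi}.$$

If $\nu(S)=1$, then $G=0$. Otherwise $\tan^2\varphi=(1-\nu(S))^{-w}-1\ge w\,\nu(S)$. In both cases

$$G^2\le\frac1{A\,\nu(S)},\qquad A=(2d+1)^2w.$$

Given all the names, the mean of $y_1\prod_{i\le j}\omega_i(\tau)$ lies in $[-1,1]$ and depends only on $\tau$. Hence

$$|\Phi_{\chi(\tau)}(\mu)|\le a\prod_{i\le j}\nu(\tau_i)\cdot\big|\mathbb E[\mathbf 1_\Delta G^j\mid\tau]\big|.$$

Squaring, applying Jensen's inequality and summing over $\tau$ gives

$$\|\Phi(\mu)\|_2^2\le\frac{a^2}{A^j}\,\mathbb E\Big[\mathbf 1_\Delta\,\frac{\nu(u_1)\cdots\nu(u_j)}{(\nu(u_1)+\dots+\nu(u_s))^j}\Big].$$

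By exchangeability, the expectation is unchanged when the indices $1,\dots,j$ in the numerator are replaced by any ordered $j$-tuple of distinct indices in $[s]$. These $(s)_j$ fractions sum to at most one. The expectation is thus at most $1/(s)_j\le(e/s)^j$. Now apply (6) with $B\le k^j$. ∎

### C.3 Proof of Theorems 2(b) and 3(b)

**Step 1: the risk.** Use the problem of Lemma 9 with $a=4\varepsilon$ and $k=\lceil N(4T)^{1/j}\rceil$. The parameters $j,d,s,w$ are chosen in Step 2 and do not depend on $T$.

Draw $\theta$, and draw the training tasks from $\eta_\theta$. Draw a test episode from a fresh task for the transfer risk, or from a uniformly chosen training task for the training risk. Its names fail to be distinct with probability at most $\beta=r^2/(2k)$. By (8), the meta-learner $h_\theta$ has $\mathbb E[y_1\hat y]=\mathbb Eg\ge a-2\beta$.

The hyper-parameter chosen by the algorithm's meta-learner depends only on the training data, the test support set and independent randomness. Suppose the test names are distinct. These observations expose $\chi(\tau)$ only in two cases:

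- The query name occurs in the training sample of the same task. This has probability at most $N/k$.
- Some training sample contains all names of $\tau$. This has probability at most $T(N/k)^j\le1/4$.

By Lemma 8 and (8), the algorithm has $\mathbb E[y_1\hat y]\le\beta+a(N/k+1/4)$. Its average excess risk is therefore at least

$$\tfrac12\big(3a/4-3\beta-aN/k\big).$$

This tends to $3\varepsilon/2$ as $T\to\infty$, so it exceeds $\varepsilon$ for large $T$. Some environment $\eta_\theta$, or some tuple of training tasks, attains at least the average. Finally, $k^j\le4T(2N)^j$, so Lemma 9 gives

$$T\ge\frac1{16}\Big(\frac M{2N}\Big)^j\frac{D(\mathcal H)}{\varepsilon^2}.\tag{9}$$

**Step 2: the parameters.** Let $L=\min\{m,\ln(1/\varepsilon)\}$, $s=\lceil r/2\rceil$ and $s'=\lfloor r/2\rfloor\ge m/2$. For $1\le j\le s'$, set

$$d=\lceil L/(4j)\rceil-1,\qquad w=\lfloor s'/(j(d+1))\rfloor.$$

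Then $dj<L/4$, and together with $\varepsilon\le1/16$ this gives $4\varepsilon\le4^{-dj}$. Also $j(d+1)\le s'$. This is clear for $d=0$, and otherwise $j(d+1)\le2dj\le m/2$. So $w\ge1$ and Lemma 9 applies, with

$$\frac MN\ge\frac{(d+1)m^2}{8ejN}\ge\frac1{100}\max\Big\{\frac{m^2/N}{j},\ \frac{N_\varepsilon/N}{j^2}\Big\}.\tag{10}$$

If $\Lambda\ge1200$, take $j=\lfloor\Lambda/1200\rfloor$. This is at most $s'$ because $\Lambda\le2m$. One of $m^2/N$ and $\sqrt{N_\varepsilon/N}$ is at least $600j$, so (10) gives $M/N\ge6$. Hence $(M/2N)^j\ge e^{\Lambda/2400}$, and (9) proves both lower bounds.

If $\Lambda<1200$, take $j=1$. Then $M/(2N)\ge N_\varepsilon/(200N)$, and (9) proves Theorem 2(b).

**Step 3: Theorem 3(b) for $\Lambda<1200$.** Take $j=r$. Let $g=a=4\varepsilon$ on distinct names and $g=0$ elsewhere. Use $k=16Tr^2$ names, divided into $B=4T$ parts of size $4r^2$, and let $\chi(\tau)$ be the part containing $\tau_1$. Since $\|\Phi(\mu)\|_2\le\|\Phi(\mu)\|_1\le a$, equation (6) gives $D(\mathcal H)\le16\varepsilon^2T$.

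Modify $\eta_\theta$ by restricting each task to an independently and uniformly chosen part. A training task exposes only its own part. A support set exposes nothing, since it has fewer than $j$ names. With probability at least $\frac34\cdot\frac78$, the test part is new and the test names are distinct. On this event Lemma 8 gives mean excess loss $a/2$ over $h_\theta$, and by (8) the excess loss is never negative. The excess transfer risk is thus at least $21a/64>\varepsilon$.

In all cases we may take $c=1/6000$. ∎

## Appendix D. Proof of Theorem 4

We may assume that $m$ is large in terms of $\varepsilon$. For bounded $m$, parts (b) and (c) are vacuous when $c_\varepsilon$ is small, and a class with one element satisfies (a).

Use the construction of Appendix C.1 with $j=r$, and let $g$ be the indicator that all names are distinct. Put

$$\delta=\frac\varepsilon8,\quad k=\Big\lceil\frac{r^2}\varepsilon\Big\rceil,\quad K=\Big\lfloor\frac{\delta r^2}2\Big\rfloor,\quad\zeta=\frac{2^rm!}{(K)_r},\quad B=\Big\lfloor\frac1{12\zeta K\ln k}\Big\rfloor.$$

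For large $m$ we have $\max\{r,\delta m^2/4\}\le K\le k$. Since $1/\zeta\ge(K/2r)^r$, we also have $B\ge1$, and so $1/B\le24\zeta K\ln k$.

The *pointed set* of $\tau$ is $(\tau_1,\{\tau_2,\dots,\tau_r\})$. The map $\chi$ will depend only on the pointed set. Under $\eta_\theta$, an episode repeats a name with probability at most $\varepsilon/2$, so $R_{\eta_\theta}(h_\theta)\le\varepsilon$.

### D.1 Choosing the Bins

Draw $u_1,\dots,u_K$ independently from any distribution on names, and let $\tau=(u_1,\dots,u_r)$. Call the draw *light* if $\tau\in\mathcal E$ and at most $r$ of the later draws equal a name of $\tau$. Call it *heavy* if $\tau\in\mathcal E$ and it is not light.

Among $r+1$ independent draws, consider the $\binom{r+1}2$ events that a specified pair is the only coincidence. They are disjoint and equally likely. Hence the probability that $\tau\in\mathcal E$ and a given later draw equals a name of $\tau$ is at most $2/(r+1)$. By Markov's inequality, a heavy draw has probability at most $2K/r^2\le\delta$.

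Now condition on the multiset of the $K$ names, whose order is then uniform. A pointed set whose names have multiplicities $n_1,\dots,n_r$ occurs with probability $m!\prod_in_i/(K)_r$. The draw is then light exactly when $\sum_in_i\le2r$. In that case the probability is at most $\zeta$, by the inequality of arithmetic and geometric means.

Assign an independent uniform bin to each pointed set. Fix a multiset and a bin. The total probability of the light pointed sets in that bin is a sum of independent variables in $[0,\zeta]$, with mean at most $1/B$. By the Chernoff bound, it exceeds $2/B$ with probability at most $e^{-1/(3B\zeta)}\le k^{-4K}$. There are at most $k^K$ multisets and $B\le k^K$ bins. So with probability greater than $1/2$, none of these totals exceeds $2/B$.

Say that an episode with distinct names *clashes* if another pointed set on the same $r$ names has bin $\chi(\tau)$. For uniform names, the clash probability has mean at most $m/B$ over $\chi$. By Markov's inequality, it is at most $2m/B$ with probability at least $1/2$.

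Fix $\chi$ with both properties. Then for every distribution on names,

$$\mathbb P(\tau\in\mathcal E,\ \chi(\tau)=b)=\alpha_b+\beta_b,\qquad0\le\alpha_b\le\frac2B,\quad\sum_b\alpha_b\le1,\quad\sum_b\beta_b\le\delta,\tag{11}$$

where $\alpha_b$ and $\beta_b\ge0$ are the contributions of light and heavy draws.

### D.2 Proof of Part (a)

By (11), each $\Phi(\mu)$ is the sum of a vector with squared Euclidean norm at most $2/B$ and a vector with $\ell_1$ norm at most $\delta$. The first formula in (6) and Cauchy–Schwarz give

$$\mathfrak R_T\le\frac1{\sqrt{2T}}+\frac\delta2.$$

For $n\ge C_\varepsilon m^2$ with $C_\varepsilon$ large, we have $e^{C_0\Lambda_\delta(N)}\le2$. Theorem 1(a) then bounds the excess transfer risk by $4/\sqrt{2T}+4\delta$, which is at most $\varepsilon$ for $T\ge32/\varepsilon^2$.

### D.3 Proof of Part (b)

Draw $\theta$ uniformly and use the environment $\eta_\theta$. The training samples expose at most $Q=T(N)_r/m!$ bins, and $Q\ge m$. Call the test episode *hidden* if its names are distinct, it does not clash, and its bin $b=\chi(\tau)$ is not exposed by the training samples.

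Condition on all names, and suppose that the episode is hidden. Flip $\theta(b)$ and the label $y^{u_1}$ of the test task. Every constraint (7) whose names are all observed in its task still holds:

- In a training task, such a constraint does not involve the bin $b$.
- In the test task, it involves both flipped signs if its first name is $u_1$, and neither of them otherwise.

Repair each violated constraint by flipping the corresponding entry of $\omega^u$ at its first unobserved name $u$. This involution preserves the joint law. It fixes the training data, the support set and the query input, and it reverses the query label. Every procedure therefore has conditional error $1/2$ on hidden episodes.

By (11), the episode fails to be hidden with probability at most $\varepsilon/2+\delta+4Q/B$. Take $c_\varepsilon\le\delta/4$. The assumption $1\le T\le(c_\varepsilon m^2/N)^r$ then gives $N\le K$, so $(N)_r/(K)_r\le(N/K)^r$. Consequently,

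$$\frac{4Q}B\le96\,K\ln k\cdot T\Big(\frac{2N}K\Big)^r\le96\,K\ln k\,\Big(\frac{8c_\varepsilon}\delta\Big)^r.$$

Since $K\ln k$ grows polynomially in $r$, the right side is at most $\varepsilon$ for all $r$ when $c_\varepsilon$ is small. The error averaged over $\theta$ is then at least $(1-2\varepsilon)/2$, and some $\theta$ attains this bound.

### D.4 Proof of Part (c)

With a single split, each task has one support set and at most $k$ different query names. The objective therefore involves at most $kT$ bins, whatever $n$ is. By (8), its minimizers are exactly the vectors that agree with $\theta$ on these bins. Lexicographic tie-breaking assigns a fixed sign to every other bin, and that sign is wrong with probability $1/2$ over $\theta$. Episodes with a repeated name have loss $1/2$. By (11), the average error is at least $(1-\delta-2kT/B)/2$.

This is at least $1/2-\varepsilon$ whenever $T\le\varepsilon B/(2k)$. Finally, $K/(2r)\ge\delta m/16$, so

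$$\frac{\varepsilon B}{2k}\ge\frac{\varepsilon\,(\delta m/16)^r}{48\,kK\ln k}\ge(c_\varepsilon m)^r$$

for small enough $c_\varepsilon$. ∎
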